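# Correlation Curves and Rank Correlation: Global Bounds from Local Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation curve of Bjerve and Doksum measures the association between $Y$ and $X$ near $X=x$. We ask whether association that is weak at every point must be weak overall. We consider pairs with continuous marginals on intervals, finite variances and differentiable regressions, in which each variable is stochastically increasing in the other. Let $a$ and $b$ be the suprema of $\rho/\sqrt{1-\rho^2}$ along the curves of $Y$ on $X$ and of $X$ on $Y$. With no further condition on the marginals, the square of Spearman's coefficient $\rho_S$ is at most $\frac95ab$, and the square of Blomqvist's coefficient is at most $2ab$. Both constants are best possible. Also $\rho_S^2/(1-\rho_S^2)\le Kab$ for an absolute constant $K$. The main tool extends, as an inequality, the rule that a squared correlation is the product of the two regression slopes. Examples show that both curves are needed, that stochastic monotonicity cannot be dropped, and that small curves do not force a small Pearson correlation.

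## 1. Introduction

When a scatter plot is shaped like the twisted pear of Fisher (1959), the strength of the relationship changes along the $x$-axis. To describe such changes, Bjerve and Doksum (1991, 1993) introduced the correlation curve

$$\rho_{XY}(x)=\frac{\sigma_1\mu'(x)}{[\{\sigma_1\mu'(x)\}^2+\sigma^2(x)]^{1/2}},$$

where $\sigma_1^2=\operatorname{var}(X)$, $\mu(x)=E(Y\mid x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid x)$. The curve equals the correlation coefficient in the normal case, and it is nonnegative under the regression dependence of Lehmann (1966). Exchanging the variables gives a second, generally different, curve $\rho_{YX}(y)$. See also Doksum et al. (1994).

Suppose that both curves stay below $0.2$. Can we conclude that $X$ and $Y$ are weakly associated? There is room for doubt. Rare outliers can inflate $\sigma(x)$, and so lower the curve, while leaving the bulk of the distribution unchanged. In fact the Pearson correlation can be close to one in this situation. We show that rank correlations behave differently. If regression dependence holds in both directions, then Spearman's coefficient is at most $0.274$, whatever the marginals.

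Two known tools give bounds of this kind under extra conditions. If $X$ is normal, Chernoff's (1981) inequality $\operatorname{var}\mu(X)\le\sigma_1^2E\mu'(X)^2$ shows that the correlation ratio is at most $\sup|\rho_{XY}|$. For other marginals this argument involves the Poincaré constant of $X$, which may be infinite. Alternatively, under regression dependence in both directions, the contraction bound for Markov kernels (Ollivier 2009; see Salez 2023 for monotone chains) bounds the squared maximal correlation by $\sup\mu'\cdot\sup\nu'$, where $\nu(y)=E(X\mid y)$. But a bounded correlation curve does not give a bounded slope, since $\sigma(x)$ may be unbounded. We therefore need an inequality that allows variable slopes. We know of no earlier bound on a rank correlation by correlation curves that is uniform in the marginals.

Section 2 states the results and Section 3 proves the variable slope inequality. Sections 4 and 5 establish the bounds and their sharpness. Section 6 gives examples.

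## 2. Bounds on rank correlation

We call $(X,Y)$ **regular** if the following hold.

- The variances $\sigma_1^2,\sigma_2^2$ are finite.
- The distribution functions $F,G$ are continuous, and strictly increasing on the open intervals $\{0<F<1\}$, $\{0<G<1\}$.
- Conditional laws are specified at every point of these intervals, with differentiable means $\mu(x),\nu(y)$ and finite variances $\sigma^2(x),\tau^2(y)$.

The pair is **mutually regression dependent** (MRD) if both families of conditional laws are stochastically increasing. Let $a$ and $b$ be the least constants such that

$$\sigma_1|\mu'(x)|\le a\,\sigma(x),\qquad \sigma_2|\nu'(y)|\le b\,\tau(y)\qquad\text{for all }x,y. \tag{2.1}$$

Thus $|\rho_{XY}|\le r<1$ everywhere gives $a\le r/\sqrt{1-r^2}$, and similarly for $b$.

Put $U=F(X)$ and $V=G(Y)$, with joint distribution function $C$. Spearman's coefficient is $\rho_S=12\operatorname{cov}(U,V)$. Let $\kappa(p,q)$ be the correlation between the indicators of $\{U>p\}$ and $\{V>q\}$, so that $\kappa(\frac12,\frac12)$ is Blomqvist's coefficient. Under MRD we have $C(u,v)\ge uv$, so these coefficients are nonnegative. Write $\bar p=\min(p,1-p)$.

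**Theorem 2.1.** Let $(X,Y)$ be regular and MRD, with $a,b<\infty$. Then

(i) $\rho_S^2\le\frac95\,ab$;

(ii) $\kappa(p,q)^2\le ab/\sqrt{\bar p\,\bar q}$ for all $p,q\in(0,1)$;

(iii) $\rho_S^2\le K\,ab\,(1-\rho_S^2)$, where $K$ is an absolute constant.

**Theorem 2.2.** Among regular MRD pairs:

(i) the supremum of $\rho_S^2/(ab)$ over pairs with $0<ab<\infty$ is $9/5$;

(ii) for any $a_0,b_0>0$ and $p\in(0,1)$, the supremum of $\kappa(p,p)^2$ subject to $a\le a_0$ and $b\le b_0$ is $\min(1,a_0b_0/\bar p)$.

**Remark 2.1.** By Theorem 2.2(ii), one curve can be arbitrarily small while Blomqvist's coefficient is arbitrarily close to one. A common bound $r$ on both curves keeps that coefficient away from one exactly when $r<1/\sqrt3$. In contrast, Theorem 2.1(iii) keeps $\rho_S$ away from one for every $r<1$.

**Remark 2.2.** For normal pairs, $ab=\rho^2/(1-\rho^2)$ and $\rho_S=(6/\pi)\arcsin(\rho/2)$. So the order in (iii) is correct as $\rho_S\to1$. We do not determine the best $K$, or the exact maximum of $\rho_S$ for a fixed $ab$. Our examples for $9/5$ have $ab$ small.

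**Remark 2.3.** Under regression dependence, the coefficients of Kendall and Chatterjee are at most $\rho_S$ (Capéraà and Genest 1993; Ansari and Rockel 2025). Theorem 2.1 therefore bounds them too.

## 3. A covariance inequality for variable slopes

Throughout Sections 3 and 4 the pair is regular and MRD. Put $f=F^{-1}$, $g=G^{-1}$ and $T\psi(u)=E\{\psi(V)\mid U=u\}$.

Let $I=(u_0,u_1)$ be either $(0,1)$ or an interval whose closure lies in $(0,1)$. For nondecreasing $\phi,\psi$ on $I$, define

$$H(u,v)=C(u,v)-u_0-\frac{(u-u_0)(v-u_0)}{u_1-u_0},\qquad \Gamma(\phi,\psi)=\iint_{I^2}H\,d\phi\,d\psi .$$

Note that $H\le0$ on the boundary of $I^2$. For $I=(0,1)$, Hoeffding's covariance formula gives $\Gamma(\phi,\psi)=\operatorname{cov}\{\phi(U),\psi(V)\}$.

Let $s\ge0$ be a Borel function on $I$. For $z>0$, let $E_z$ be the closure in $I$ of $\{s>z\}$, and call the components of $I\setminus E_z$ **gaps**. Let $\Pi_z$ be the orthogonal projection in $L^2(I)$ that averages a function over each gap and leaves it unchanged on $E_z$. (Such interval averages are the conditional expectations that preserve monotonicity; see Siburg and Strothmann 2021.) With $\bar\phi$ the average of $\phi$ over $I$, define

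$$\mathcal E_s(\phi)=\int_0^\infty\!\!\int_I(\Pi_z\phi-\bar\phi)^2\,du\,dz ,$$

and write $\mathcal E_s(\chi,\phi)$ for the associated bilinear form.

Let $\lambda_z$ be the length of the longest gap, or $0$ if there is none. Since $\Pi_z\phi$ is constant on that gap,

$$\int_I(\Pi_z\phi-\bar\phi)^2\,du\le(\sup\phi-\inf\phi)^2(|I|-\lambda_z). \tag{3.1}$$

We call $s$ **admissible** if $\int_0^\infty(|I|-\lambda_z)\,dz<\infty$. Then $\mathcal E_s$ is finite on bounded functions.

If $\phi$ is continuous and nondecreasing, then for $u<u'$,

$$\Pi_z\phi(u')-\Pi_z\phi(u)\ge\int_u^{u'}1\{s>z\}\,d\phi . \tag{3.2}$$

Indeed, both sides vanish if $[u,u']$ misses $E_z$. Otherwise let $e\le e'$ be the extreme points of $E_z\cap[u,u']$. Then $\Pi_z\phi(u)\le\phi(e)$ and $\Pi_z\phi(u')\ge\phi(e')$.

**Theorem 3.1.** Suppose that $s$ and $t$ are admissible, and that $\mu'\circ f\le s$ and $\nu'\circ g\le t$ on $I$. Then for all bounded nondecreasing $\phi,\psi$ on $I$,

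$$\Gamma(\phi,\psi)\le\{\mathcal E_s(\phi)\,\mathcal E_t(\psi)\}^{1/2}.$$

For $I=(0,1)$ and constant $s,t$, this is the contraction bound of Section 1, restricted to monotone functions. The proof adapts the comparison argument familiar from obstacle problems.

**Proof.** Let $\mathcal K_f$ be the set of functions $\phi$ that vanish at the midpoint of $I$ and satisfy $d\phi=\dot\phi\,df$ with $0\le\dot\phi\le1$. Define $\mathcal K_g$ similarly. We show that

$$\Omega(\phi,\psi)=2\Gamma(\phi,\psi)-\mathcal E_s(\phi)-\mathcal E_t(\psi)$$

has maximum zero on $\mathcal K_f\times\mathcal K_g$.

*A maximizer exists.* The densities $\dot\phi,\dot\psi$ range over weak\* sequentially compact sets. Their weak\* convergence implies that $\phi,\psi$ converge pointwise and, by domination, in $L^2(I)$. So $\mathcal E_s$ and $\mathcal E_t$ are lower semicontinuous, by Fatou's lemma. Also $\Gamma$ is continuous, because $H\in L^1(df\times dg)$. (For $I=(0,1)$, $H$ is nonnegative with integral $\operatorname{cov}(X,Y)$.) Let $(\phi,\psi)$ be a maximizer. Since $\Omega(0,0)=0$, both $\mathcal E_s(\phi)$ and $\mathcal E_t(\psi)$ are finite.

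*The first variation.* Extend $\psi$ continuously to $(0,1)$, constant on each side of $I$. Put

$$\gamma(u)=\int_IH(u,v)\,d\psi(v),\qquad k_z(u)=\int_u^{u_1}(\Pi_z\phi-\bar\phi),\qquad k=\int_0^\infty k_z\,dz,\qquad D=\gamma-k .$$

Writing $C(u,v)=\int_0^uP(V\le v\mid U=w)\,dw$ shows that $\gamma$ is locally absolutely continuous, with $\gamma'=\bar\psi-T\psi$. Moreover $\limsup\gamma\le0$ at both ends of $I$.

Each $k_z$ is nonnegative and concave, so $|\Pi_z\phi(u)-\bar\phi|\le k_z(u)/\operatorname{dist}(u,\partial I)$. The function $k(u)=\mathcal E_s(1_{(u,u_1)},\phi)$ is bounded, by (3.1) and the Cauchy–Schwarz inequality. Hence $D$ is locally absolutely continuous, with

$$D'=\bar\psi-T\psi+\int_0^\infty(\Pi_z\phi-\bar\phi)\,dz. \tag{3.3}$$

For $\chi\in\mathcal K_f$ with $\mathcal E_s(\chi)<\infty$, Fubini's theorem gives

$$\Gamma(\chi,\psi)-\mathcal E_s(\chi,\phi)=\int_ID\,d\chi. \tag{3.4}$$

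Now perturb $\dot\phi$ on a compact subinterval, by a small positive multiple of $1-\dot\phi$ or of $-\dot\phi$. Maximality and (3.4) show that, $df$-almost everywhere, $\dot\phi=1$ on $\{D>0\}$ and $\dot\phi=0$ on $\{D<0\}$.

*The set $\{D>0\}$ is empty.* Let $u<u'$ lie in one of its components. The function $g-\psi$ is nondecreasing. The function $\mu$, being monotone and everywhere differentiable, is locally absolutely continuous. So regression dependence gives

$$T\psi(u')-T\psi(u)\le Tg(u')-Tg(u)\le\int_u^{u'}s\,df .$$

On the other hand $d\phi=df$ on $[u,u']$. By (3.2), the last term of (3.3) increases by at least $\int_u^{u'}s\,df$ between $u$ and $u'$. Thus $D$ is convex on the component. But $D$ is positive there and tends to zero at both ends, which is impossible.

It follows that $\int D\,d\phi=0$, that is, $\Gamma(\phi,\psi)=\mathcal E_s(\phi)$. By symmetry $\Gamma(\phi,\psi)=\mathcal E_t(\psi)$. So the maximum of $\Omega$ is zero.

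By homogeneity, $\Omega\le0$ whenever $\phi$ and $\psi$ are nondecreasing Lipschitz functions of $f$ and $g$, respectively. Any bounded nondecreasing function is a bounded almost everywhere limit of such functions, with weak convergence of the Stieltjes measures. Then $\Gamma$ converges because $H$ is continuous, and $\mathcal E_s,\mathcal E_t$ converge by (3.1). Finally, replace $(\phi,\psi)$ by $(c\phi,\psi/c)$ and optimize over $c>0$. ∎

Take $I=(0,1)$ and $\phi(u)=\sqrt{12}\,u$. If the gaps at level $z$ have lengths $\ell_i$, then

$$\int_0^1(\Pi_z\phi-\bar\phi)^2\,du=1-\sum\ell_i^3. \tag{3.5}$$

This is the probability that three independent uniform variables do not all fall in the same gap. In terms of their order statistics, we obtain

$$\mathcal E_s(\phi)=J(s):=E\sup\{s(u):U_{(1)}<u<U_{(3)}\}.$$

Since $1-\sum\ell_i^3\ge1-\lambda_z$, finiteness of $J(s)$ implies admissibility. This gives a nonparametric counterpart of the product rule for regression slopes.

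**Corollary 3.1.** Let $(X,Y)$ be regular and MRD. Let $X_{(i)}$ and $Y_{(i)}$ be the order statistics of samples of size three from the marginals. If both expectations are finite, then

$$\rho_S^2\le E\Big[\sup_{X_{(1)}<x<X_{(3)}}\mu'(x)\Big]\;E\Big[\sup_{Y_{(1)}<y<Y_{(3)}}\nu'(y)\Big].$$

## 4. Proof of Theorem 2.1

Standardize $X$ and $Y$ to mean zero and variance one; this does not change $a$ or $b$. Put

$$A(u)=E(Y_+^2\mid U=u),\qquad B(u)=E(Y_-^2\mid U=u).$$

By regression dependence, $A$ is nondecreasing and $B$ is nonincreasing. Moreover,

$$\int_0^1(A+B)=1,\qquad \mu'\circ f\le a\,\sigma\circ f\le a\sqrt{A+B}. \tag{4.1}$$

The same holds with the variables exchanged. Write $s=\sqrt{A+B}$, and note that $\mathcal E_{as}=a\mathcal E_s$.

**4(a). Spearman's coefficient.** By Corollary 3.1 it suffices to prove

$$J(s)\le3/\sqrt5. \tag{4.2}$$

For monotone $s$ this is the Cauchy–Schwarz inequality. The difficulty is that $s$ may have spikes. To handle them, define for $L>0$ and $m\ge0$

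$$\Phi(L,m)=\int_0^L\max_{w\ge\sqrt m}(6\ell^2w-w^2)\,d\ell=\int_0^L\{9\ell^4-(\sqrt m-3\ell^2)_+^2\}\,d\ell .$$

This function is nonincreasing and concave in $m$, with $\Phi(L,0)=\frac95L^5$ and

$$Q(L,m):=-\partial_m\Phi(L,m)=\int_0^L(1-3\ell^2/\sqrt m)_+\,d\ell .$$

For $w\ge3L^2$ we have $\Phi(L,w^2)=2L^3w-Lw^2$ and $Q(L,w^2)=L-L^3/w$. The tangent line at $w^2$ then gives

$$\Phi(L,n)\le L^3w-(L-L^3/w)\,n\qquad(n\ge0,\ w\ge3L^2). \tag{4.3}$$

**Lemma 4.1.** For $x,y>0$ and $m,\alpha,\beta\ge0$,

$$6xy(x+y)\sqrt{m+\alpha+\beta}+\Phi(x,m+\beta)+\Phi(y,m+\alpha)\le\Phi(x+y,m).$$

**Proof.** We have $\Phi(cL,c^4m)=c^5\Phi(L,m)$. By this and symmetry, assume $x+y=1$ and $x\ge\frac12$. Put

$$w_0=1+x+x^2,\qquad w=\max(w_0,\sqrt m),\qquad q=3xy/w_0 .$$

Then $w\ge3x^2\ge3y^2$ and $3xy+y^3=1-x^3=yw_0$. Using $2\sqrt n\le w+n/w$ and (4.3),

$$\begin{aligned}6xy\sqrt{m+\alpha+\beta}+\Phi(y,m+\alpha)&\le yw_0w-y(1-w_0/w)(m+\alpha)+q\beta\\&\le\int_x^1(6\ell^2w-w^2)\,d\ell+q\beta .\end{aligned}$$

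In the last step we dropped $\alpha$ and used $(1-w_0/w)m=w^2-w_0w$. It remains to show that

$$\int_x^1(6\ell^2w-w^2)\,d\ell+\Phi(x,m+\beta)+q\beta\le\Phi(1,m). \tag{4.4}$$

Since $Q(x,w_0^2)=x(1+x)/w_0\ge q$, there is an $m_*\in(0,w_0^2]$ with $Q(x,m_*)=q$. The concave function $n\mapsto\Phi(x,n)+qn$ is largest at $m_*$.

If $m\ge m_*$, then $\Phi(x,m+\beta)+q\beta\le\Phi(x,m)$, and (4.4) follows because $w\ge\sqrt m$.

If $m\le m_*$, then $w=w_0$, and the left side of (4.4) is at most

$$yw_0^2+\Phi(x,m_*)+q(m_*-m).$$

This expression is affine in $m$, and at $m=m_*$ it is at most $\Phi(1,m_*)$. By concavity of $\Phi(1,\cdot)$ we need only check $m=0$. Since

$$\tfrac95(1-x^5)-yw_0^2=\tfrac34(1+x)^2y^3+\tfrac1{20}y^5,$$

it is enough to prove

$$\Delta:=\Phi(x,m_*)+qm_*-\tfrac95x^5\le\tfrac34(1+x)^2y^3 .$$

*Case $q\le2x/3$.* This means $2x^2+11x\ge7$, so $x\ge0.57$. Here $\sqrt{m_*}=3(3q/2)^2$, and integration gives $\Delta=\frac65(3q/2)^5$. Since $q\le y$, we have $\Delta\le\frac{729}{80}y^5$. Finally,

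$$\tfrac{729}{80}y^2\le\tfrac{729}{80}(0.43)^2<1.69<\tfrac34(1.57)^2\le\tfrac34(1+x)^2 .$$

*Case $q>2x/3$.* Now $\frac12\le x\le0.58$ and $\sqrt{m_*}=x^3/(x-q)$. Hence

$$\Delta=\frac{x^6}{x-q}-\frac95x^5=\frac{3yx^5}{x^2+4x-2}-\frac45x^5 .$$

On this range $8x^5\le x^2+4x-2$, because equality holds at $\frac12$ and $40x^4\le5\le2x+4$. Therefore

$$\Delta\le\tfrac38y-\tfrac1{40}\le0.325\,y\le\tfrac34(1-0.58^2)^2y\le\tfrac34(1-x^2)^2y=\tfrac34(1+x)^2y^3.\qquad∎$$

We now prove (4.2). For the moment, allow $\int(A+B)$ to be any finite number. Fix a finite set $S\subset(0,1)$. For $0\le l<l'\le1$ put

$$J_S(l,l')=E\big[\max\{s(u):u\in S,\ U_{(1)}<u<U_{(3)}\};\ l<U_{(1)},\ U_{(3)}<l'\big],$$

where an empty maximum is zero. Let $m=m(l,l')$ be $\inf A+\inf B$, the infima being over $(l,l')$. We claim that

$$2J_S(l,l')-\int_l^{l'}(A+B)\le\Phi(l'-l,m). \tag{4.5}$$

We use induction on the number of points in $S\cap(l,l')$. If there are none, the left side is at most $-m(l'-l)\le\Phi(l'-l,m)$.

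Otherwise let $c$ maximize $s$ over $S\cap(l,l')$, and put $x=c-l$, $y=l'-c$. According to whether or not the three points straddle $c$,

$$J_S(l,l')=3xy(x+y)\,s(c)+J_S(l,c)+J_S(c,l').$$

Put $\alpha=A(c)-\inf A$ and $\beta=B(c)-\inf B$. Then $s(c)^2=m+\alpha+\beta$, and monotonicity gives $m(l,c)\ge m+\beta$ and $m(c,l')\ge m+\alpha$. The induction hypothesis and Lemma 4.1 prove (4.5).

Let $S$ increase to a countable dense set containing the discontinuities of $A$ and $B$. By monotone convergence,

$$2J(s)-\int_0^1(A+B)\le\tfrac95 .$$

Applying this to $\frac95A$ and $\frac95B$, with $A,B$ as in (4.1), gives (4.2). This proves (i).

**4(b). Quadrant correlations.** By (4.2), $s$ is admissible on $(0,1)$. Let $\phi=1_{(p,1)}$, and suppose that $p$ lies in the gap $(l,l')$ at level $z$. Then

$$\int_0^1(\Pi_z\phi-\bar\phi)^2=p(1-p)-\frac{(p-l)(l'-p)}{l'-l}\le p(1-p)\max\Big\{\frac lp,\frac{1-l'}{1-p}\Big\}.$$

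To see the inequality, put $x=1-l/p$ and $y=1-(1-l')/(1-p)$. The subtracted term is $p(1-p)\,xy/\{px+(1-p)y\}$, which is at least $p(1-p)\min(x,y)$. If $p\in E_z$, the bound holds with $l=l'=p$.

For $0<w<1$ put $h(w)^2=B(pw)+A(1-(1-p)w)$. The function $h$ is nonincreasing, and $s\le h(w)$ on $(pw,\,1-(1-p)w)$. So $h(w)\le z$ forces the maximum above to be at most $w$. That maximum is therefore at most the measure of $\{h>z\}$. Integrating over $z$,

$$\mathcal E_s(\phi)\le p(1-p)\int_0^1h\le p(1-p)\Big\{\frac1p\int B+\frac1{1-p}\int A\Big\}^{1/2}\le\frac{p(1-p)}{\sqrt{\bar p}} .$$

Theorem 3.1 now gives (ii).

**4(c). Strong dependence.** Put $\lambda=10^6$. Suppose that $\delta>0$ satisfies $\delta^2\ge E(U-V)^2$ and $h:=\lambda\delta\le1/20$. We find an interval of length $2h$ on which both conditional variances are of order $\delta^2$, and apply Theorem 3.1 there. Define

$$R(u)=E\big[(V-u)^2+(1+g(V)^2)\,1\{V\notin[\tfrac14,\tfrac34]\}\ \big|\ U=u\big],$$

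and let $R^*$ be the same function with the variables exchanged. For $v>\frac34$, regression dependence and Chebyshev's inequality give

$$P(U<0.65\mid V=v)\le P(U<0.65\mid0.7<V<0.75)\le8000\,\delta^2 .$$

The same bound holds for $P(U>0.35\mid V=v)$ when $v<\frac14$. Hence $R$ and $R^*$ have integrals at most $16001\,\delta^2$ over $[0.35,0.65]$.

Next, $N(u)=u-C(u,u)=P(U\le u<V)$ has integral $E(V-U)_+\le\delta$. Finally, $|f|,|g|\le2$ on $[\frac14,\frac34]$. By the Hardy–Littlewood weak type inequality for the measure $df+dg$ on this interval, the function

$$M(u)=\sup_{v\in[1/4,3/4],\ v\ne u}\frac{|f(v)-f(u)|+|g(v)-g(u)|}{|v-u|}$$

exceeds $\lambda$ on a subset of $[\frac14,\frac34]$ of measure at most $48/\lambda$.

By Markov's inequality, the conditions

$$N(m)\le h/4,\qquad M(m)\le\lambda,\qquad R(m\pm h)\le\lambda\delta^2,\qquad R^*(m\pm h)\le\lambda\delta^2$$

fail on a subset of $[0.4,0.6]$ of measure at most $(4+48+4\cdot16001)/\lambda<0.2$. Fix an $m$ in $[0.4,0.6]$ for which they all hold, and let $I=(m-h,m+h)$.

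The quantity $\{g(v)-g(m)\}^2$ is at most $\lambda^2(v-m)^2$ on $[\frac14,\frac34]$, and at most $8(1+g(v)^2)$ elsewhere. Apply regression dependence to the squared positive and negative parts of $g(V)-g(m)$. For $u\in I$ this gives

$$\sigma^2(f(u))\le\sum_\pm E[\{g(V)-g(m)\}^2\mid U=m\pm h]\le\sum_\pm2\lambda^2\{R(m\pm h)+h^2\}\le8\lambda^4\delta^2 .$$

The same bound holds for $\tau^2(g(v))$ on $I$.

Apply Theorem 3.1 with the constant slope bounds $\sqrt8\,a\lambda^2\delta$ and $\sqrt8\,b\lambda^2\delta$, and with $\phi=\psi=1_{[m,m+h)}$. We obtain

$$\frac h4\le\frac h2-N(m)=H(m,m)\le\frac h2\,(8ab\lambda^4\delta^2)^{1/2},$$

so that $32\lambda^4ab\,\delta^2\ge1$.

Recall that $1-\rho_S=6E(U-V)^2$. If $E(U-V)^2\le(20\lambda)^{-2}$, we conclude that $ab(1-\rho_S)\ge3/(16\lambda^4)$, which gives (iii). Otherwise $1-\rho_S^2\ge6(20\lambda)^{-2}$, and (iii) follows from (i). This proves Theorem 2.1. ∎

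## 5. Sharpness of the constants

**5(a). From tables to regular pairs.** Let $(p_{ij})$ be a finite probability table with positive margins and strictly increasing scores $x_i,y_j$. Its **checkerboard copula** spreads each mass $p_{ij}$ uniformly over a rectangle with sides $p_{i\cdot}$ and $p_{\cdot j}$, the rectangles being placed in their natural order. Let $\mu_i$ and $d_i$ be the mean and standard deviation of the $y$-score in row $i$, and let $d$ be the standard deviation of the $x$-score. Assuming all $d_i>0$, put

$$a_*=d\,\max_i\frac{|\mu_{i+1}-\mu_i|}{(x_{i+1}-x_i)\min(d_i,d_{i+1})}.$$

Define $b_*$ from the columns, under the corresponding assumption.

**Lemma 5.1.** There is a sequence of regular pairs with $\limsup a\le a_*$ and $\limsup b\le b_*$ whose copulas converge uniformly to the checkerboard copula. The pairs are MRD if the table is.

**Proof.** For small $\eta>0$, choose nonnegative $C^1$ functions $h_i$ with sum one on $(x_1-\eta,x_n+\eta)$, such that $h_i=1$ within $\eta$ of $x_i$. On $[x_i,x_{i+1}]$ we require $h_i+h_{i+1}=1$ and $0\le h_{i+1}'\le1/(x_{i+1}-x_i-3\eta)$.

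Choose a positive density $w$ on this interval with $\int h_iw=p_{i\cdot}$, and with mass at least $1-\eta$ on the plateaus $|x-x_i|<\eta$. To do so, put a small density off the plateaus and then adjust their masses. Choose $\tilde h_j,\tilde w$ in the same way for the columns.

Draw a cell $(i,j)$ from the table. Then draw $X$ and $Y$ independently with densities $h_iw/p_{i\cdot}$ and $\tilde h_j\tilde w/p_{\cdot j}$. Given $X=x$, row $i$ has probability $h_i(x)$. Hence

$$\mu(x)=\sum_ih_i(x)E(Y\mid i),\qquad\sigma^2(x)\ge\sum_ih_i(x)\operatorname{var}(Y\mid i).$$

As $\eta\to0$ the moments converge to those of the table, which gives the bound on $a$. The bound on $b$ is symmetric. With probability tending to one, $X$ and $Y$ fall on their plateaus, so the copulas converge. Finally, the kernels $X\to i$ and $j\to Y$ are stochastically increasing, as are their reversals. So MRD is inherited from the table. ∎

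The next lemma uses rare outliers to install a prescribed conditional variance.

**Lemma 5.2.** Let $P$ be a stochastically increasing $n\times n$ transition matrix with positive entries, reversible for the probability vector $\pi$. Let $0\le A_1\le\dots\le A_n$ satisfy $\sum\pi_iA_i=1$, and suppose that the law $(\pi_jA_j)$ stochastically dominates the last row of $P$. Suppose that, for some $z_1<\dots<z_n$,

$$(Pz)_{i+1}-(Pz)_i\le\gamma\sqrt{A_i}\,(z_{i+1}-z_i),\qquad i<n. \tag{5.1}$$

Then for each $k>0$ there is a sequence of regular MRD pairs with $\limsup a\le k\gamma$ and $\limsup b\le\gamma/k$, whose copulas converge uniformly to the checkerboard copula of $(\pi_iP_{ij})$.

**Proof.** Form the symmetric table on $n+1$ states with masses proportional to

$$p_{ij}=\pi_iP_{ij},\qquad p_{i,n+1}=p_{n+1,i}=\delta\pi_iA_i\quad(i,j\le n),\qquad p_{n+1,n+1}=\delta^2A_n .$$

At $j\le n$, the distribution function of row $i\le n$ is that of row $i$ of $P$, divided by $1+\delta A_i$. For row $n+1$ it is that of $(\pi_jA_j)$, divided by $1+\delta A_n$. So the table is MRD.

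Use the scores $x_i=\varepsilon z_i$ and $y_i=k\varepsilon z_i$ for $i\le n$, and $x_{n+1}=y_{n+1}=\delta^{-1/2}$. As $\delta\to0$, for $i\le n$,

$$d^2\to1+\varepsilon^2\operatorname{var}_\pi z,\qquad\mu_i\to k\varepsilon(Pz)_i,\qquad d_i^2\to A_i+k^2\varepsilon^2\operatorname{var}(z\mid i)>A_i .$$

Also $\mu_{n+1}$ stays bounded and $\liminf d_{n+1}^2\ge A_n>0$. So the last ratio in $a_*$ tends to zero. By (5.1),

$$\limsup a_*\le k\gamma(1+\varepsilon^2\operatorname{var}_\pi z)^{1/2}.$$

The same argument applies to $b_*$, with $\gamma/k$ in place of $k\gamma$. Let $\varepsilon\to0$ and use Lemma 5.1. ∎

**5(b). Proof of Theorem 2.2.** The upper bounds come from Theorem 2.1.

(i) Let $\pi$ be uniform on $n\ge2$ states. Put $s_i=c_n(i/n)^2$ and $A_i=s_i^2$, where $c_n$ is chosen so that $\sum\pi_iA_i=1$. Then $c_n\to\sqrt5$. Let $\Lambda_j$ be the transition matrix that averages over the states $1,\dots,j$ and fixes the others. For $0<\theta<1/s_n$ put

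$$P=(1-\theta s_n)\Lambda_n+\theta\sum_{j=1}^n(s_j-s_{j-1})\Lambda_j .$$

This matrix is positive, symmetric and stochastically increasing. As $\theta\to0$ its last row tends to $\pi$, which $(\pi_jA_j)$ strictly dominates. So the domination condition holds for small $\theta$.

Take $z_i=N^i$ with $N>1$. The increment of $\Lambda_jz$ from $i$ to $i+1$ is zero for $i<j$, equals $z_{i+1}-z_i$ for $i>j$, and is at most $z_{i+1}$ for $i=j$. Hence (5.1) holds with $\gamma=\theta N/(N-1)$.

Spearman's coefficient is affine in the copula. By (3.5), its value for the checkerboard copula satisfies

$$\frac{\rho_S}\theta=\sum_{j=1}^n(s_j-s_{j-1})\Big\{1-\frac{j^3}{n^3}-\frac{n-j}{n^3}\Big\}\longrightarrow\int_0^1(1-u^3)\,d(\sqrt5\,u^2)=\frac3{\sqrt5}.$$

Apply Lemma 5.2, and let $N\to\infty$ and then $n\to\infty$.

(ii) Reflecting both variables if necessary, assume $p\ge\frac12$. Take three states with

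$$\pi=(p-\varepsilon,\ \varepsilon,\ 1-p),\qquad A=(0,1,1)/(1-p+\varepsilon),\qquad z=(-\varepsilon,0,1).$$

Let $e$ be the indicator of the third state, standardized under $\pi$. For $0<\theta<1$ put $P_{ij}=\pi_j(1+\theta e_ie_j)$. The law $(\pi_jA_j)$ tends to the point mass at the third state as $\varepsilon\to0$, and it gives no mass to the first. So the domination condition holds for small $\varepsilon$.

The first increment of $Pz$ is zero and the second is at most $\theta(1+\varepsilon)$. Thus (5.1) holds with

$$\gamma=\theta(1+\varepsilon)\sqrt{1-p+\varepsilon}\longrightarrow\theta\sqrt{\bar p}.$$

The checkerboard copula has $\kappa(p,p)=\theta$. Whenever $\theta^2\bar p<a_0b_0$, we can choose $\varepsilon$ and $k$ with $k\gamma<a_0$ and $\gamma/k<b_0$. Lemma 5.2 completes the proof. ∎

## 6. Examples

**6(a). Small curves and a large Pearson correlation.** Let $X$ have a positive density on $(0,1)$. Let $Z$ be binary with $P(Z=1\mid x)=h(x)=\sin^2(\pi x/2)$. Given $Z$, let $Y$ be an independent copy of $X$. The pair $(X,Y)$ is regular and MRD.

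Put $c=E(X\mid Z=1)-E(X\mid Z=0)$. Then

$$\mu'=c\pi\sqrt{h(1-h)},\qquad\sigma^2(x)\ge c^2h(1-h),$$

so $a=b\le\pi\sigma_1$. Let the law of $X$ tend to the Bernoulli law with mean $\delta$. The Pearson correlation tends to one, while $\limsup a\le\pi\sqrt\delta$. Since $\delta$ is arbitrary, small curves give no bound below one on the Pearson correlation.

**6(b). Small curves without regression dependence.** Give both variables the scores $\pm\frac12,\pm1,\pm M$, and fix $0<\theta<1$. Use masses proportional to $1+\theta xy$ on $\{\pm1\}^2$. Use masses proportional to $M^{-3}(1+2\theta xy/M^2)$ when one coordinate is $\pm\frac12$ and the other is $\pm M$. All other cells are empty.

The rows $\pm\frac12$, $\pm1$ and $\pm M$ have means $\pm\theta$, $\pm\theta$ and $\pm\theta/(2M)$. Their variances are $M^2-\theta^2$, $1-\theta^2$ and $\frac14+o(1)$, and $d\to1$ as $M\to\infty$. Hence $a_*=b_*=O(1/M)$. By Lemma 5.1 there are regular pairs whose two curves tend uniformly to zero, while $\kappa(\frac12,\frac12)\to\theta$ and $\rho_S\to3\theta/4$. So MRD cannot be dropped from Theorem 2.1.

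**6(c). Large curves and a small rank correlation.** For $0<\varepsilon<1$, let $Z$ have the law $(1-\varepsilon)N(0,\varepsilon)+\varepsilon N(0,\varepsilon^{-4})$. Obtain $X$ and $Y$ by adding independent standard normal errors to $Z$. The pair is regular and MRD.

With $v(x)=\operatorname{var}(Z\mid x)\ge\varepsilon/(1+\varepsilon)$, we have $\mu'=v$, $\sigma^2(x)=1+v(x)$ and $\sigma_1^2\ge\varepsilon^{-3}$. Therefore $\sigma_1\mu'(x)/\sigma(x)\ge\varepsilon^{-1/2}/3$ for all $x$. As $\varepsilon\to0$, both curves tend uniformly to one. Yet $(X,Y)$ tends in law to an independent normal pair, so $\rho_S\to0$. Thus Theorem 2.1 has no converse: large curves give no positive lower bound on $\rho_S$.
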